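# Optimal Evaluation Exponents for Strongly Monotone Equations with Nearly Symmetric Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract :** A strongly monotone Lipschitz equation with condition number $\kappa$ needs about $\kappa$ function evaluations in the worst case, and about $\sqrt\kappa$ if its Jacobian is symmetric. We determine how much of this acceleration survives when the skew-symmetric part of the Jacobian is dominated by one fixed, unknown matrix. If the Schatten $p$-norm of that matrix, $1\le p<\infty$, is at most the Lipschitz constant, a derivative-free hyperplane method converges globally in $\kappa^{(2p+1)/(2p+2)}$ evaluations, up to logarithms. The map need not be differentiable, and no splitting of it is required. In high dimension no deterministic method has a smaller exponent. Domination by a fixed matrix cannot be replaced by a pointwise bound: for every $\eta>0$, smooth maps whose skew part has rank $O_\eta(\log^2\kappa)$ at every point force deterministic methods to make $\Omega_\eta(\kappa^{1-\eta})$ evaluations. Only evaluations are counted, not arithmetic operations.

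**Keywords :** nonlinear monotone equations; derivative-free method; acceleration; variable metric; oracle complexity

**2010 Mathematics Subject Classification :** 90C30; 90C56; 90C60; 65H10

# 1 Introduction

Conjugate gradient (CG) methods are attractive because their cost on symmetric linear problems grows only like the square root of the condition number. Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and $\mu$-strongly monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu>0$. Put $\kappa=L/\mu$. Given a closed convex set $\Omega$, we seek $x^*\in\Omega$ with

$$F(x^*)=0,\tag{1.1}$$

using only values of $F$.

Many methods for monotone equations combine a CG direction with the hyperplane projection technique of Solodov and Svaiter [14]. Examples are those of Xiao and Zhu [17], Liu and Li [10], and the Hestenes–Stiefel-like method of Awwal, Kumam, Abubakar and Wakili [1]. Their convergence theorems give no square-root rate, and in general none is possible. The $O(\kappa\log(1/\varepsilon))$ bound of the extragradient method [15] has the optimal dependence on $\kappa$ (see [2, 12]), whereas gradient maps admit $\sqrt\kappa$ [13].

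The test problems of [1], however, are close to symmetric. Problem 6 there is especially suggestive. A single sign in its first equation gives the Jacobian a constant skew-symmetric part of rank two. This part is not small in norm, but it occupies very few directions. We ask whether asymmetry of this kind is compatible with acceleration.

For linear systems with a low-rank skew part, Beckermann and Reichel [3] obtained short Krylov recurrences. For nonlinear maps, the accelerated methods of Chen, Lan and Ouyang [5], Chen and Wei [4], and Lee, Ryu and Yun [9] need separate access to a gradient part and a remainder. Values of $F$ do not provide this access. Azizian et al. [2] proved local acceleration when the spectrum is close to the real axis, and Wang and Li [16] proved global acceleration for weakly coupled saddle problems. These two results do not exploit a large skew part confined to a few directions.

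Write $W(x)=\frac12\big(F'(x)-F'(x)^T\big)$, which exists almost everywhere. For a positive semidefinite matrix $H$, let $\|a\|_H^2=\langle Ha,a\rangle$. We call $H$ a *majorant* if

$$|\langle W(x)a,b\rangle|\le\|a\|_H\|b\|_H\quad\text{for all }a,b\text{ and almost all }x.\tag{1.2}$$

Let $\|H\|_p$ be the Schatten norm, that is, the $\ell_p$-norm of the singular values. We prove three results.

1. If some majorant has $\|H\|_p\le\Lambda$, where $1\le p<\infty$, then, up to logarithmic factors,
$$\sqrt\kappa\,(1+\Lambda/\mu)^{p/(2p+2)}\tag{1.3}$$
evaluations suffice in every dimension. The method knows $L$ and $\mu$, but not $H$, $p$ or $\Lambda$. For $\Lambda=L$, the bound is $\kappa^{3/4}$ for the trace norm and $\kappa^{5/6}$ for the Frobenius norm.

2. For $\Lambda\le L$ and large dimension, (1.3) is optimal among deterministic methods, up to logarithms.

3. Low rank at each point is not enough. Smooth maps with $\operatorname{rank}W(x)=O_\eta(\log^2\kappa)$ for all $x$ force deterministic methods to make $\Omega_\eta(\kappa^{1-\eta})$ evaluations. A skew part of the same rank with range in a fixed subspace allows $\kappa^{3/4+o(1)}$.

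Several ingredients are borrowed. The inner iteration is a form of Nesterov's method [13], and the separating hyperplanes follow [14]. Learning a matrix from rejected trial steps is related to the quasi-Newton method of Jiang and Mokhtari [7]. Lemma 3.2 combines the centre-of-gravity method with a Gaussian margin argument of the kind used in [8].

Section 2 presents the algorithm and Section 3 bounds its cost. Section 4 constructs the test problems that give the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

# 2 Proposed Algorithm

The algorithm applies an accelerated gradient iteration to a regularized equation, as though $F$ were a gradient. A successful trial gives a hyperplane that cuts the search region. An unsuccessful trial exposes directions in which the majorant is large, and the regularizing metric $M$ is increased in those directions.

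**Algorithm 1**

**Step 0.** Choose $x_0\in\Omega$ and $\varepsilon\in(0,1)$. Set $\hat x=x_0$, $R=\|F(x_0)\|/\mu$, $m=1$ and $M=\mu I$.

**Step 1.** If $R\le\varepsilon\|F(x_0)\|/L$, return $\hat x$. Otherwise start a *cycle* by setting

$$\delta=m\mu,\qquad T=\lceil400\,m\log(2m)\rceil,\qquad s^2=\frac{\mu R^2}{16\log T},$$

$$P=\mathbb R^n,\qquad S=\{x\in\Omega:\|x-\hat x\|\le R\}.$$

Let $\gamma$ be the Gaussian measure with mean $\hat x$ and covariance $(s^2/\delta)I$.

**Step 2.** Let $c$ be the centroid of $\gamma$ restricted to $P$, and put

$$G(x)=F(x)+M(x-c),\qquad \ell=1+L/\delta,\qquad\theta=\frac1{2\sqrt\ell}.$$

Let $K$ be the least integer with $(1+\theta)^K>14\ell^2$. Starting from $v_0=z_0=c$, compute for $0\le k<K$

$$y_k=\frac{v_k+\theta z_k}{1+\theta},\qquad z_{k+1}=\frac{z_k+\theta y_k-2\theta M^{-1}G(y_k)}{1+\theta},\qquad v_{k+1}=\frac{v_k+\theta z_{k+1}}{1+\theta}.\tag{2.1}$$

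**Step 3.** Put $v=v_K$. If $F(v)=0$, return $v$. If

$$\langle F(v),c-v\rangle\ge\tfrac12\|F(v)\|_{M^{-1}}^2,\tag{2.2}$$

*accept* the trial and go to Step 4. Otherwise *reject* it and go to Step 5.

**Step 4.** Replace $P$ and $S$, respectively, by

$$P\cap\{x:\langle F(v),c-x\rangle\ge0\},\qquad S\cap\{x:\langle F(v),v-x\rangle\ge\mu\|v-x\|^2\}.$$

If $\operatorname{diam}S\le R/2$, choose a new $\hat x\in S$, halve $R$ and go to Step 1. Otherwise go to Step 2.

**Step 5.** Put $u=v-\ell^{-1}M^{-1}G(v)$ and

$$a_k=z_{k+1}-y_k,\qquad b_k=y_k-u,\qquad e_k=z_{k+1}-z_k,$$

$$Y=\sum_{k=0}^{K-1}(1+\theta)^k\big(a_ka_k^T+b_kb_k^T+e_ke_k^T\big).$$

Update the metric by

$$M^{-1}\leftarrow M^{-1}-\frac{Y}{2\langle M,Y\rangle}.\tag{2.3}$$

If this is the $m$-th rejection with the present value of $m$, double $m$, reset $M=m\mu I$ and go to Step 1. Otherwise go to Step 2.

The following assumptions hold in Sections 2 and 3.

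**Assumption (Ai)** The map $F$ is $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, with $L$ and $\mu$ known.

**Assumption (Aii)** The unique zero $x^*$ of $F$ belongs to $\Omega$.

**Assumption (Aiii)** There are $\rho\ge0$ and $C\succeq0$ such that $H=\rho I+C$ is a majorant.

**Remark (Ri)** Assumption (Aiii) always holds with $\rho=L$ and $C=0$. The algorithm does not use $(\rho,C)$, so our bounds hold for all admissible pairs at once.

**Remark (Rii)** Lemma 2.1 below shows that $Y\ne0$ at a rejection. The matrix $M^{1/2}YM^{1/2}/\langle M,Y\rangle$ then has nonnegative eigenvalues $\lambda_i$ with sum one. Hence (2.3) keeps $M^{-1}$ positive definite and increases $M$, so $M\succeq\delta I$ at every trial. Each update raises $\log\det M$ by $-\sum_i\log(1-\lambda_i/2)\le1$. Therefore

$$\log\det(M/\delta)\le m.\tag{2.4}$$

**Remark (Riii)** By strong monotonicity and induction, $\|\hat x-x^*\|\le R$ and $x^*\in S$ at all times. After an accepted trial, (2.2) gives

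$$\langle F(v),c-x\rangle\ge\tfrac12\|F(v)\|_{M^{-1}}^2+\mu\|v-x\|^2\qquad(x\in S).\tag{2.5}$$

In particular $x^*$ is interior to $P$, so the centroid in Step 2 is defined.

**Lemma 2.1.** *At every rejected trial, $\langle H,Y\rangle>\frac18\langle M,Y\rangle$.*

*Proof.* Since $M\succeq\delta I$,

$$\langle G(w)-G(y),w-y\rangle\ge\|w-y\|_M^2,\qquad\|G(w)-G(y)\|_{M^{-1}}\le\ell\|w-y\|_M.$$

Define the line integral $B(y,w)=\int_0^1\langle G(y+t(w-y)),w-y\rangle\,dt$. Then $B(y,w)=-B(w,y)$ and

$$\tfrac12\|w-y\|_M^2\le B(y,w)-\langle G(y),w-y\rangle\le\tfrac\ell2\|w-y\|_M^2.\tag{2.6}$$

Put $\psi(w)=B(u,w)$. The Jacobians of $G$ and $F$ have the same skew part. Stokes' theorem on the triangle with vertices $u,y,w$, together with (1.2), gives

$$|\psi(w)-\psi(y)-B(y,w)|\le\|y-u\|_H\|w-y\|_H.\tag{2.7}$$

Here the curl is $2W$ and the parameter triangle has area $1/2$. For nonsmooth $F$, apply this to mollifications of $F$, which also satisfy (1.2), and pass to the limit.

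Fix $k$ and drop it from $y_k,a_k,b_k,e_k$. By (2.1),

$$v_{k+1}-y=\frac{\theta e}{1+\theta},\qquad v_k-y=\theta(e-a),\qquad\theta M^{-1}G(y)=-\frac{\theta a+e}2.$$

From (2.6) and (2.7) we obtain

$$\begin{aligned}
(1+\theta)\big(\psi(v_{k+1})-\psi(y)\big)&\le\theta\langle G(y),e\rangle+\tfrac{\ell\theta^2}2\|e\|_M^2+\theta\|b\|_H\|e\|_H,\\
\psi(y)-\psi(v_k)&\le\theta\langle G(y),a-e\rangle+\theta\|b\|_H\|e-a\|_H,\\
\theta\psi(y)&\le\theta\langle G(y),b\rangle-\tfrac\theta2\|b\|_M^2.
\end{aligned}$$

Since $a+b=z_{k+1}-u$, the three terms containing $G(y)$ add up to

$$-\tfrac\theta4\big(\|a\|_M^2+\|z_{k+1}-u\|_M^2-\|b\|_M^2\big)-\tfrac14\big(\|e\|_M^2+\|z_{k+1}-u\|_M^2-\|z_k-u\|_M^2\big).$$

Let $V_k=\psi(v_k)+\frac14\|z_k-u\|_M^2$. We have $\frac14-\frac{\ell\theta^2}2=\frac18\ge\frac\theta4$ and

$$\|b\|_H(2\|e\|_H+\|a\|_H)\le2\big(\|a\|_H^2+\|b\|_H^2+\|e\|_H^2\big).$$

Adding the three inequalities therefore gives

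$$(1+\theta)V_{k+1}-V_k\le\theta\big\langle2H-\tfrac14M,\;aa^T+bb^T+ee^T\big\rangle.$$

Multiply by $(1+\theta)^k$ and sum:

$$(1+\theta)^KV_K-V_0\le\theta\big\langle2H-\tfrac14M,Y\big\rangle.\tag{2.8}$$

It remains to show that the left side is positive. Put $g=\|G(v)\|_{M^{-1}}$. Expanding $g^2$ shows that failure of (2.2) means $g>\|v-c\|_M$. As $\|v-u\|_M=g/\ell$, we have $\|c-u\|_M\le2g$ and $\|G(u)\|_{M^{-1}}\le2g$. By (2.6),

$$V_0\le4g^2+2\ell g^2+g^2\le7\ell g^2,\qquad V_K\ge-B(v,u)\ge\frac{g^2}{2\ell}.$$

Since $g>0$ and $(1+\theta)^K>14\ell^2$, the left side of (2.8) is positive. □

# 3 Convergence Analysis

We count rejected and accepted trials separately.

**Lemma 3.1.** *Throughout Algorithm 1, $m\le32\kappa$ and*

$$m\le32\Big(1+\frac\rho\mu+\sqrt{\frac{\operatorname{tr}C}\mu}\Big).\tag{3.1}$$

*Proof.* Suppose that $m\mu\ge16\rho$ and $m^2\mu>32\operatorname{tr}C$. At a rejection, $\rho\operatorname{tr}Y\le\langle M,Y\rangle/16$, so Lemma 2.1 gives $\langle C,Y\rangle>\langle M,Y\rangle/16$. The update (2.3) therefore lowers $\langle C,M^{-1}\rangle$ by more than $1/32$.

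This quantity starts at $\operatorname{tr}C/\delta$ and stays nonnegative. There are thus at most $32\operatorname{tr}C/\delta<m$ rejections, and $m$ is never doubled again. This proves (3.1). The same argument with $(\rho,C)=(L,0)$ gives $m\le32\kappa$. □

**Lemma 3.2.** *A cycle contains at most $T$ accepted trials.*

*Proof.* Suppose that $\operatorname{diam}S>R/2$ after $T$ accepted trials. We derive incompatible bounds on $\gamma(P)$.

For a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$ [11]. Each accepted trial cuts $P$ through the centroid, so

$$\log\frac1{\gamma(P)}\ge-T\log(1-1/e)>0.45\,T.\tag{3.2}$$

Take $x',x''\in S$ with $\|x'-x''\|>R/2$, and let $\bar x$ be their midpoint. Let $M$ be the current metric, which dominates all earlier metrics of the cycle. Averaging (2.5) over $x'$ and $x''$ shows that each accepted pair $(c,v)$ satisfies

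$$\langle F(v),c-\bar x\rangle\ge\tfrac12\|F(v)\|_{M^{-1}}^2+\frac{\mu R^2}{16}\ge s\sqrt{2\log T}\,\|F(v)\|_{M^{-1}}.$$

Let $\gamma'$ be the Gaussian measure with mean $\bar x$ and covariance $s^2M^{-1}$. Under $\gamma'$, the variable $\langle F(v),x\rangle$ has standard deviation $s\|F(v)\|_{M^{-1}}$. Each cut is therefore violated with probability at most $1/(2T)$, and $\gamma'(P)\ge1/2$.

By (2.4), $M\succeq\delta I$ and $\|\bar x-\hat x\|\le R$, the relative entropy satisfies

$$2\,\mathrm{KL}(\gamma'\|\gamma)=\frac{\delta\|\bar x-\hat x\|^2}{s^2}+\operatorname{tr}(\delta M^{-1})-n+\log\det(M/\delta)\le16m\log T+m.$$

The data-processing inequality for the event $P$ gives $\gamma'(P)\log(1/\gamma(P))\le\mathrm{KL}(\gamma'\|\gamma)+\log2$. Since $\log T\le9\log(2m)$,

$$\log\frac1{\gamma(P)}\le16m\log T+m+2\log2\le150\,m\log(2m)<0.45\,T.$$

This contradicts (3.2). □

**Theorem 3.3.** *Under Assumptions (Ai)–(Aiii), Algorithm 1 returns $x\in\Omega$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ after*

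$$O\left(\sqrt\kappa\,\Big(1+\frac\rho\mu+\sqrt{\frac{\operatorname{tr}C}\mu}\Big)^{1/2}\log^2(2\kappa)\,\log\frac{2\kappa}\varepsilon\right)\tag{3.3}$$

*evaluations of $F$.*

*Proof.* A point returned in Step 3 is $x^*$. A point returned in Step 1 has the stated accuracy by Remark (Riii), because $\|F(x_0)\|\le L\|x_0-x^*\|$. The radius is halved at most $\lceil\log_2(\kappa/\varepsilon)\rceil$ times.

Fix a value of $m$. Since $m\le32\kappa$, a trial costs $K+1=O(\sqrt{\kappa/m}\,\log(2\kappa))$ evaluations. There are at most $m$ rejections with this value, and all but at most one of its cycles end by halving $R$. By Lemma 3.2, the total cost with this value is

$$O\big(\sqrt{\kappa m}\,\log^2(2\kappa)\log(2\kappa/\varepsilon)\big).$$

Summing over the powers of two allowed by (3.1) proves (3.3). □

**Corollary 3.4.** *Assume (Ai) and (Aii). Up to the logarithmic factors in (3.3), Algorithm 1 has the following costs.*

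*(a) If a majorant has $\|H\|_p\le\Lambda$, with $1\le p<\infty$, the cost is at most (1.3). This includes a constant skew part with $\|W\|_p\le\Lambda$.*

*(b) If the ranges of all $W(x)$ lie in one unknown subspace of dimension $r\ge1$, the cost is at most $r^{1/4}\kappa^{3/4}$.*

*(c) If $\langle W(x)a,b\rangle=0$ for all $a,b$ in one unknown subspace of codimension $r\ge1$, the cost is at most $r^{1/6}\kappa^{5/6}$.*

*Proof.* (a) We may assume $\Lambda>0$. Take $\rho=\mu(\Lambda/\mu)^{p/(p+1)}$, and let $C$ be the part of $H$ with eigenvalues above $\rho$. Then $H\preceq\rho I+C$ and $\operatorname{tr}C\le\Lambda^p\rho^{1-p}=\rho^2/\mu$. A constant skew matrix is normal, so $(W^TW)^{1/2}$ is a majorant for it.

(b) Take $\rho=0$ and $C=L\Pi$, where $\Pi$ is the orthogonal projector onto the subspace.

(c) Let $\Pi$ project onto the orthogonal complement of the subspace. Then

$$|\langle W(x)a,b\rangle|\le L\big(\|\Pi a\|\|b\|+\|a\|\|\Pi b\|\big).$$

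By the Cauchy–Schwarz inequality, $\rho I+(L^2/\rho)\Pi$ is a majorant for every $\rho>0$. Take $\rho=\mu(r\kappa^2)^{1/3}$. □

# 4 Worst-Case Test Problems

In this section $\Omega$ is the whole space, the starting point is the origin, and subscripts on $x$ and $v$ denote coordinates. A *deterministic method* chooses its queries and its output as arbitrary functions of the earlier answers. It *fails* if its output $y$ satisfies

$$\|y-x^*\|>\kappa^{-1/2}\|x^*\|.$$

Requiring this accuracy costs only a factor $O(\log 2\kappa)$ in (3.3). Multiplying $F$ by a constant changes nothing, so we may normalize $L$.

Let $\mathcal V_t\subset\mathbb R^D$ be the span of the first $t$ coordinate vectors. A map on $\mathbb R^D$ is a *chain* if it sends $\mathcal V_t$ into $\mathcal V_{t+1}$ for $0\le t<D$. We use the classical resisting-oracle argument [12].

**Lemma 4.1.** *Let $F$ be an $L$-Lipschitz, $\mu$-strongly monotone chain on $\mathbb R^D$, and let $N<D$. For every deterministic method making $N$ evaluations in $\mathbb R^{2D}$, there is a linear isometry $U:\mathbb R^D\to\mathbb R^{2D}$ such that its output $y$ on*

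$$F_U(y)=UF(U^Ty)+\mu(I-UU^T)y$$

*satisfies $U^Ty\in\mathcal V_N$. The map $F_U$ has the same constants $L,\mu$, the zero $Ux^*$, and the skew part $UW(U^Ty)U^T$.*

*Proof.* After the $t$-th query, choose the $t$-th column of $U$ orthogonal to the earlier columns and to all queries so far. All later columns will also be orthogonal to these queries. The $t$-th query $y$ then has $U^Ty\in\mathcal V_{t-1}$, so its answer depends only on the first $t$ columns. At the end, choose the remaining columns orthogonal to the output as well. The last assertions follow from the block structure of $F_U$. □

Below, a point $x\in\mathbb R^D$ has the additional coordinate $x_0=1$, while a direction $v$ has $v_0=0$. We write $\mathbf 1=(1,\dots,1)$ and

$$q(x)=\tfrac12\sum_{i=1}^D(x_{i-1}-x_i)^2.$$

The gradient $\nabla q$ is a $4$-Lipschitz chain and vanishes at $\mathbf 1$.

## 4.1 A constant skew part

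**Theorem 4.2.** *Let $1\le p<\infty$, $\kappa\ge48$ and $0\le\Lambda\le L$. There is a dimension in which every deterministic method making at most*

$$c_1\sqrt\kappa\,(1+\Lambda/\mu)^{p/(2p+2)}$$

*evaluations fails on some affine map satisfying (Ai) and $\|W\|_p\le\Lambda$. Here $c_1>0$ is an absolute constant.*

*Proof.* Normalize $L=6$ and $\mu=6/\kappa$. Put

$$m=\max\Big\{2,\Big\lfloor\Big(\frac\Lambda{24\mu}\Big)^{p/(p+1)}\Big\rfloor\Big\}\le\frac\kappa{24},\qquad k=\Big\lfloor\sqrt{\frac\kappa{24m}}\Big\rfloor,\qquad D=mk.$$

Split the coordinates into $m$ consecutive blocks of length $k$. Let $A_j(x)$ be the mean of block $j$, and define

$$F(x)=\nabla q(x)+Qx+\mu x,\qquad Qx=\frac1{2k}\sum_{j=1}^{m-2}\big(A_{j+2}(x)-A_{j+1}(x)\big)\nabla A_j.$$

This is a chain, because the value of $Qx$ on a block depends only on later blocks.

The skew part of $Q$ has rank at most $m$, and $\|Q\|\le k^{-2}\le16m\mu$. If $m>2$, this gives $\|W\|_p\le16\mu m^{1+1/p}\le\Lambda$. If $m=2$, then $W=0$. The Lipschitz constant is at most $4+1+\mu\le6$.

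For a direction $v$, put $d_j=A_{j-1}(v)-A_j(v)$, with $A_0(v)=0$. Each $d_j$ is a nonnegative combination of the differences $v_{i-1}-v_i$. The matrix of coefficients has row sums at most $k$ and column sums at most one, so $\sum_jd_j^2\le2kq(v)$. Moreover,

$$\langle Qv,v\rangle=\frac1{2k}\sum_{j\ge i+2}d_id_j\ge\frac1{4k}\Big(A_m(v)^2-3\sum_jd_j^2\Big).$$

Hence

$$2q(v)+\langle Qv,v\rangle\ge\frac{A_m(v)^2}{4k},\tag{4.1}$$

and $F$ is $\mu$-strongly monotone.

Apply (4.1) to $v=x^*-\mathbf 1$. Since $\nabla q(\mathbf 1)=Q\mathbf 1=0$,

$$\frac{(A_m(x^*)-1)^2}{4k}\le\mu\langle x^*,\mathbf 1-x^*\rangle\le\frac{\mu D}4.$$

It follows that $\|x^*\|\le\sqrt D$. As $\mu kD\le1/4$, it also follows that $A_m(x^*)\ge1/2$. Every point of $\mathcal V_{D-k}$ is therefore at distance at least $\sqrt k/2>\kappa^{-1/2}\|x^*\|$ from $x^*$.

By Lemma 4.1, $D-k\ge\sqrt{\kappa m}/20$ evaluations do not suffice. The choice of $m$ gives the stated bound. □

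## 4.2 A moving skew part of low rank

**Theorem 4.3.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $0<\eta<1/2$ and $\kappa\ge c_3/\eta$. There is a dimension in which every deterministic method making at most $c_2\eta\,\kappa^{1-2\eta}$ evaluations fails on some $C^\infty$ map satisfying (Ai) and*

$$\operatorname{rank}W(x)\le c_3e^{24/\eta}\log^2\kappa\qquad\text{for all }x.$$

The construction couples coordinates at all dyadic distances. A symmetric coupling would reveal coordinates that the method has not reached. We therefore make a coupling one-sided when it carries a substantial share of the energy from its position onwards. Only a few couplings can do so at once, and Hardy's inequality shows that the switching preserves monotonicity.

*Proof.* **Construction.** Let $D=2^h$ and $0<\tau<1/2$; both are fixed at the end. For $0\le j<h$, divide $[0,D]$ into $2^j$ equal intervals, said to have level $j$. Put $w_j=(1+\eta)^{j-h}$, so that $w_h=1$ and $\sum_{j<h}w_j\le1/\eta$.

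For an interval $I$ of level $j$, with endpoints $i_-,i_+$ and midpoint $i_\circ$, put $w_I=w_j$ and

$$x_I=(x_{i_-},x_{i_\circ},x_{i_+}),\qquad a_I=x_{i_-}-x_{i_\circ},\qquad b_I=x_{i_\circ}-x_{i_+},$$

$$e_I=\sqrt{a_I^2+b_I^2},\qquad E_I=\tau^2+\sum_{I'\ge I}e_{I'}^2.$$

The sum runs over $I$ and the intervals of the same level to its right. We write $v_I,a_I(v),b_I(v),e_I(v)$ for the same expressions formed from a direction $v$.

Let $t_0=\frac14e^{-24/\eta}$. Choose three smooth functions, of which $\chi$ and $\sigma$ are independent of all parameters:

- $\chi$ has values in $[0,1]$, vanishes on $[0,1]$ and equals one on $[2,\infty)$;
- $g$ has values in $[0,1]$, vanishes on $[0,t_0]$, equals one on $[1/4,1]$, and satisfies $|tg'(t)|\le\eta/12$;
- $\sigma$ is odd, with $|\sigma|\le3$, $0\le\sigma'\le1$, and $\sigma'=1$ on $[-2,2]$.

Put $\chi_I=\chi(\|x_I\|/\tau)$, $g_I=g(e_I^2/E_I)$ and

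$$\beta_I=2\chi_Ib_I\nabla a_I-\nabla(\chi_Ia_Ib_I).$$

With a constant $K_1\ge1$ to be chosen, define the smooth map

$$\Phi(x)=\nabla q(x)+\sum_Iw_I\big[\nabla(\chi_Ia_Ib_I)+g_I\beta_I\big]+K_1\tau\big(\sigma(x_i/\tau)\big)_{i=1}^D.\tag{4.2}$$

**Chain property.** Let $x\in\mathcal V_t$. An interval with $i_+\le t$ contributes a vector in $\mathcal V_t$. An interval with $\|x_I\|\le\tau$ contributes zero.

In the remaining case, $x_{i_+}=0$ and $e_{I'}=0$ for all later intervals of that level. Also $3e_I^2\ge\|x_I\|^2>\tau^2$, so $e_I^2/E_I\ge1/4$ and $g_I=1$. The bracket in (4.2) is then $2\chi_Ix_{i_\circ}\nabla a_I$, which vanishes unless $i_\circ\le t$ and so belongs to $\mathcal V_t$. The last term of (4.2) also lies in $\mathcal V_t$. Hence $\Phi$ is a chain.

**Monotonicity and Lipschitz constant.** Fix $x$ and a direction $v$. Let $S_j$ be the sum of $(v_{i_-}-v_{i_+})^2$ over level $j$, and put $S_h=2q(v)$. On level $j<h$,

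$$\sum_Ie_I(v)^2=S_{j+1},\qquad2\sum_Ia_I(v)b_I(v)=S_j-S_{j+1}.$$

Summation by parts gives

$$2q(v)+2\sum_Iw_Ia_I(v)b_I(v)=w_0v_D^2+\eta\sum_{j<h}w_jS_{j+1}.\tag{4.3}$$

The bound on $g'$ gives

$$e_I|\langle\nabla g_I,v\rangle|\le\frac\eta6\Big(e_I(v)+\frac{e_I}{E_I}\sum_{I'\ge I}e_{I'}e_{I'}(v)\Big).$$

The weighted Hardy inequality [6] states that, for $\lambda_i>0$ and $\xi_i\ge0$,

$$\sum_k\lambda_k\Big(\frac{\sum_{i\le k}\lambda_i\xi_i}{\sum_{i\le k}\lambda_i}\Big)^2\le4\sum_k\lambda_k\xi_k^2.$$

Apply it from right to left on level $j$, with $\lambda_I=e_I^2$ and $\xi_I=e_I(v)/e_I$, omitting intervals with $e_I=0$. We obtain

$$\Big(\sum_{I\text{ of level }j}e_I^2\langle\nabla g_I,v\rangle^2\Big)^{1/2}\le\frac\eta2\sqrt{S_{j+1}}.\tag{4.4}$$

Call $I$ *small* if $\|x_I\|\le2\tau$. If $I$ is not small, then $\chi_I=1$ and $\beta_I=b_I\nabla a_I-a_I\nabla b_I$ near $x$. Thus

$$\langle\nabla^2(\chi_Ia_Ib_I)v,v\rangle=2a_I(v)b_I(v),\qquad\langle\beta_I'v,v\rangle=0,\qquad|\langle\beta_I,v\rangle|\le e_Ie_I(v).$$

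For every $I$, scaling by $\tau$ shows that $\nabla^2(\chi_Ia_Ib_I)$ and $\beta_I'$ have norm $O(1)$. They involve only the coordinates of $x_I$. Furthermore $\|\beta_I\|=O(e_I)$, because $\|\nabla\chi_I\|=O(1/\tau)$ and $e_I\le4\tau$ wherever $\nabla\chi_I\ne0$.

Let $Z_j$ be the sum of $\|v_I\|^2$ over the small intervals of level $j$. By these estimates and (4.4), level $j$ contributes to $\langle\Phi'(x)v,v\rangle$ at least $w_j$ times

$$2\sum_Ia_I(v)b_I(v)-O(Z_j)-\frac\eta2\sqrt{S_{j+1}}\Big(\sqrt{S_{j+1}}+O\big(\sqrt{Z_j}\big)\Big).$$

By Young's inequality this is at least $2\sum_Ia_I(v)b_I(v)-\eta S_{j+1}-c_4Z_j$, for an absolute constant $c_4\ge1$.

Each coordinate occurs in at most two triples $x_I$ per level. Hence

$$\sum_jw_jZ_j\le\frac2\eta\sum_{i:\,|x_i|\le2\tau}v_i^2.$$

With $K_1=2c_4/\eta$, the last term of (4.2) absorbs this error. Then (4.3) yields

$$\langle\Phi'(x)v,v\rangle\ge w_0v_D^2.\tag{4.5}$$

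The same derivative bounds, together with (4.4) and $S_{j+1}\le4\|v\|^2$, show that level $j$ contributes $O(w_j)$ to $\|\Phi'(x)\|$. So $\Phi$ is $O(1/\eta)$-Lipschitz, uniformly in $D$ and $\tau$.

**Rank.** All terms of (4.2) except the $g_I\beta_I$ are gradients. The Jacobian of $g_I\beta_I$ has at most three nonzero rows, and it vanishes unless $e_I^2>t_0E_I$.

Along one level, from right to left, the sums $E_I$ increase from at least $\tau^2$ to at most $\tau^2+4(1+\|x\|^2)$. Each interval with $e_I^2>t_0E_I$ multiplies the running sum by at least $e^{t_0}$. Therefore

$$\operatorname{rank}\big(\Phi'(x)-\Phi'(x)^T\big)\le\frac{6h}{t_0}\log\Big(1+\frac{4(1+\|x\|^2)}{\tau^2}\Big).\tag{4.6}$$

**Modification at large distances.** Let $0<\mu\le w_0/(16D)$, $\tau=\mu/K_1$ and $R=5\sqrt D$. Only the last term of (4.2) is nonzero at $\mathbf 1$, so $\|\Phi(\mathbf 1)\|\le3\mu\sqrt D$. Consequently $\|\Phi(x)\|=O(R/\eta)$ for $\|x\|\le3R$.

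Fix smooth functions $\zeta,\pi$ with values in $[0,1]$. Let $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,\infty)$. Let $\pi$ be nondecreasing, with $\pi=0$ on $[0,1]$ and $\pi=1$ on $[2,\infty)$. Define

$$F(x)=\zeta(\|x\|/R)\,\Phi(x)+K_2\,\pi(\|x\|/R)\,x+\mu x.$$

Differentiating $\zeta$ produces a matrix of rank at most one and norm $O(1/\eta)$, and only where $\pi=1$. The second term has a symmetric Jacobian bounded below by $K_2\pi I$.

For a suitable $K_2=O(1/\eta)$, the map $F$ is therefore a $\mu$-strongly monotone chain. It is $L$-Lipschitz with $L=c_5/\eta$, where $c_5\ge\max\{7,2c_4\}$ is absolute. Its skew part vanishes for $\|x\|\ge3R$. Elsewhere its rank exceeds the bound (4.6) by at most two.

**Location of the zero.** Let $x^*$ be the zero of $x\mapsto\Phi(x)+\mu x$. Integrating (4.5) from $\mathbf 1$ to $x^*$ gives

$$w_0(x_D^*-1)^2+\mu\|x^*-\mathbf 1\|^2\le4\mu\sqrt D\,\|x^*-\mathbf 1\|.$$

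Hence $\|x^*\|\le R$, so $x^*$ is also the zero of $F$. Moreover $w_0(x_D^*-1)^2\le4\mu D\le w_0/4$, so $x_D^*\ge1/2$.

**Choice of parameters.** Given $\kappa\ge64L$, put $\mu=L/\kappa$. Let $D\ge2$ be the largest power of two with $D^{1+2\eta}\le\kappa/(16L)$. Since $w_0\ge D^{-2\eta}$, the requirement $\mu\le w_0/(16D)$ holds. Also $D\ge\kappa^{1-2\eta}/(32L)$.

We have $1/\tau\le\kappa$ and $100D<\kappa$. The rank bound of the theorem now follows from (4.6). Every point of $\mathcal V_{D-1}$ is at distance at least $1/2>\kappa^{-1/2}\|x^*\|$ from $x^*$. By Lemma 4.1, $D-1\ge\eta\,\kappa^{1-2\eta}/(64c_5)$ evaluations do not suffice. □

The maps of Theorem 4.3 satisfy $\|W(x)\|_1\le L'$ at every point, where $L'=O_\eta(L\log^2\kappa)$ is also a Lipschitz constant. Thus a pointwise trace-norm bound by the Lipschitz constant leaves the deterministic exponent equal to $1$. The same bound on a fixed majorant lowers it to exactly $3/4$.

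# 5 Conclusions

For strongly monotone Lipschitz equations whose skew part has a fixed majorant with $\|H\|_p\le L$, $1\le p<\infty$, the optimal dimension-free exponent for deterministic methods is $(2p+1)/(2p+2)$. One derivative-free algorithm attains it for every $p$ without knowing the majorant. If the skew part may move, polylogarithmic rank already rules out every exponent below one.

These are bounds on evaluations. Algorithm 1 stores a matrix and computes centroids and diameters, and we make no claim about its practical speed. We have not proved lower bounds for randomized methods. We have also not determined the exponent for a nonlinear map with a constant skew part of fixed rank, the structure seen in Problem 6 of [1]. Our results place it between $1/2$ and $3/4$.

# References

[1] A. M. Awwal, P. Kumam, A. B. Abubakar, and A. Wakili. A projection Hestenes-Stiefel-like method for monotone nonlinear equations with convex constraints. *Thai J. Math.*, Special Issue: Annual Meeting in Mathematics 2018, 181–199.

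[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

[3] B. Beckermann and L. Reichel. The Arnoldi process and GMRES for nearly symmetric matrices. *SIAM J. Matrix Anal. Appl.*, 30:102–120, 2008.

[4] L. Chen and J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. Preprint, 2023.

[5] Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 165:113–149, 2017.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, 2nd edition, Chapter IX. Cambridge University Press, 1952.

[7] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint, 2024.

[8] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

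[9] J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

[10] J. K. Liu and S. J. Li. A projection method for convex constrained monotone nonlinear equations with applications. *Comput. Math. Appl.*, 70:2442–2453, 2015.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

[12] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, 355–369. Springer, 1998.

[15] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 60:237–252, 1995.

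[16] Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. In *NeurIPS*, 2020.

[17] Y. Xiao and H. Zhu. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *J. Math. Anal. Appl.*, 405:310–319, 2013.
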